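\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\QI}{\textup{(\textsf{QI})}}
\newcommand{\OP}{\textup{(\textsf{OptPersp})}}
\newcommand{\Shor}{\textup{(\textsf{Shor})}}
\newcommand{\Tail}{\textup{(\textsf{Tail})}}
\newcommand{\Split}{\mathsf{Split}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\sxdeg}{sxdeg}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title[The smallest blocks for Shor's SDP]{The smallest semidefinite blocks that express Shor's SDP for quadratic programs with indicator variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

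\begin{document}

\begin{abstract}
For convex quadratic optimization with $n$ indicator variables, Shor's SDP uses a matrix of order $2n+1$, and the equivalent optimal perspective formulation uses one of order $n+1$. We ask how far the order can be lowered without loss of strength. For $n\ge2$ the answer is exactly $\lfloor n/2\rfloor+1$. We give an explicit formulation with $O(n)$ blocks of at most this order, and prove that no number of smaller blocks depending only on $n$ suffices. If the number of blocks may depend on the Hessian, then order $\sqrt{2n}+1$ suffices for almost every Hessian, and this is sharp up to an additive constant.
\end{abstract}

\maketitle


\section{Introduction}

Given $a,b\in\R^n$, a positive semidefinite (PSD) matrix $Q$ and a closed convex set $\mathcal X$ of side constraints, consider the problem
\begin{align*}
\min\;& a'x+b'y+y'Qy\\
\QI\qquad\text{s.t.}\;& y_i(1-x_i)=0 &&\forall i\in[n]\\
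&x\in\{0,1\}^n,\ y\in\R^n_+,\ (x,y)\in\mathcal X.
\end{align*}
Two standard relaxations of \QI{} are Shor's SDP \cite{shor} and the optimal perspective formulation of Dong, Chen and Linderoth \cite{dcl}. Han, G\'omez and Atamt\"urk \cite{hga} prove that they are equivalent. Hence the semidefinite constraint of order $2n+1$ in the former can be traded for one of order $n+1$. Hou et al.\ \cite{hou} extend this reduction to nonconvex objectives and RLT constraints. It is natural to ask where the reduction ends: \emph{how small can the semidefinite blocks be in a formulation that is equivalent to Shor's SDP?}

The usual way to obtain smaller blocks is chordal decomposition \cite{fukuda,grone}, which needs a sparse matrix $Q$. With auxiliary variables it also covers sparse plus low-rank data \cite{tangtoh} and problems with few coupling constraints \cite{balada}. These guarantees give no reduction for an unstructured dense $Q$.

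Limits on the order of the blocks are studied in convex algebraic geometry. Fawzi \cite{fawzi} shows that the PSD cone of order three is not second-order cone representable. Averkov \cite{averkov} shows that no PSD cone can be expressed with finitely many smaller blocks. In particular, a formulation that preserves the whole lifted matrix of the optimal perspective formulation needs order at least $n$, so any substantial reduction has to be adapted to $Q$. In the positive direction, Scheiderer \cite{scheiderer} proves that smooth hyperbolicity cones are second-order cone representable. To our knowledge, the smallest order for the relaxations of \QI{} has not been determined.

We show that for every $Q$ there is an equivalent formulation with $O(n)$ blocks of order at most $\lfloor n/2\rfloor+1$ (Theorem~\ref{thm:upper}). No smaller order is possible with a number of blocks bounded by any function of $n$, and for odd $n$ it is not possible with any finite number (Theorem~\ref{thm:lower}). The matrices responsible for the last statement are exceptional. For almost every $Q$, the smallest order achievable with finitely many blocks is determined to within one by the minimum rank problem of factor analysis, and it is at most $\sqrt{2n}+1$ (Theorem~\ref{thm:generic}).

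\subsection*{Notation}
We assume $n\ge2$ and put $[n]=\{1,\dots,n\}$, $m=\lfloor n/2\rfloor$ and $h=n-m$. We let $0/0=0$, $c/0=\infty$ for $c>0$, and $0\cdot\infty=0$. The corank of a matrix is the dimension of its kernel.

Matrices of order $n+1$ are indexed by $0,\dots,n$. We identify $\R^n$ with $\spn\{e_1,\dots,e_n\}\subseteq\R^{n+1}$ and pad smaller matrices with zeros. For a subspace $A\subseteq\R^n$, $\Sym(A)$ is the space of symmetric matrices with range in $A$. For a symmetric $W$ of order $n+1$, $W[A]$ is the restriction of the bilinear form $W$ to $\R e_0+A$. Thus $W[A]\succeq0$ is a linear matrix inequality of order $\dim A+1$, and $W[A]$ determines $\ip{F}{W}$ for all $F\in\Sym(A)$. We say that $W$ and $H$ \emph{agree on} $A$ if $W[A]=H[A]$.

\section{Optimal perspective formulation vs.\ blocks of half the order}\label{sec:upper}

We begin with the two relaxations and the notion of equivalence, and then construct the formulation with smaller blocks. The optimal perspective formulation is
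\begin{align*}
\min\;& a'x+b'y+\ip{Q}{Y}\\
\OP\qquad\text{s.t.}\;& Y\succeq yy',\quad y_i^2\le Y_{ii}x_i\quad\forall i\in[n]\\
&0\le x\le1,\ y\ge0,\ (x,y)\in\mathcal X.
\end{align*}
Shor's SDP replaces the first line of constraints by
\[
\Shor\qquad
\begin{pmatrix}1&y'&x'\\ y&Y&U\\ x&U'&V\end{pmatrix}\succeq0,\qquad U_{ii}=y_i,\quad V_{ii}=x_i\quad\forall i\in[n].
\]

\begin{proposition}[Theorem 1 in \cite{hga} and its proof]
The feasible set of \Shor{} projects onto the feasible set of \OP.
\end{proposition}

Both relaxations therefore minimize $a'x+b'y+t$ subject to $(x,y)\in\mathcal X$ over
\begin{multline*}
\K(Q)=\bigl\{(x,y,t)\in[0,1]^n\times\R^n_+\times\R:\\
\exists\,Y\succeq yy'\text{ with }t\ge\ip{Q}{Y}\text{ and }y_i^2\le Y_{ii}x_i\ \forall i\in[n]\bigr\}.
\end{multline*}
An \emph{$(N,k)$-formulation} of $\K(Q)$ is a system of linear equations and at most $N$ linear matrix inequalities (\emph{blocks}) of order at most $k$ whose solution set projects onto $\K(Q)$. Its coefficients may depend on $Q$ in any way. It gives the same bound as \Shor{} for all $a$, $b$ and $\mathcal X$. A linear inequality is a block of order one, and a perspective constraint $y_i^2\le Y_{ii}x_i$, with $Y_{ii},x_i\ge0$, is a block of order two. The least $k$ for which an $(N,k)$-formulation exists for some $N$ is the \emph{semidefinite extension degree} $\sxdeg\K(Q)$ \cite{averkov}.

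\begin{theorem}\label{thm:upper}
For every $Q\succeq0$, the set $\K(Q)$ has a formulation with $O(n^2)$ variables and $O(n)$ blocks of order at most $\lfloor n/2\rfloor+1$.
\end{theorem}

The proof uses two lemmas. The first is a coordinate-free form of PSD completion \cite{grone}.

\begin{lemma}\label{lem:glue}
Let $A_1,\dots,A_L\subseteq\R^n$ be subspaces with $(A_1+\dots+A_{l-1})\cap A_l\subseteq A_{l-1}$ for $l\ge2$. Suppose that $W_l[A_l]\succeq0$ for all $l$, and that $W_{l-1}$ and $W_l$ agree on $A_{l-1}\cap A_l$ for $l\ge2$. Then some $W^*\succeq0$ agrees with $W_l$ on $A_l$ for all $l$.
\end{lemma}

\begin{proof}
By induction it suffices to treat $L=2$. Extend a basis of $\R e_0+(A_1\cap A_2)$ to a basis of $\R e_0+A_1$ and to a basis of $\R e_0+A_2$. The union of these bases is linearly independent, so it extends to a basis of $\R^{n+1}$. Write $W_1[A_1]$ and $W_2[A_2]$ as Gram matrices of two families of vectors in one Euclidean space. The subfamilies that belong to the common basis elements have the same Gram matrix. They coincide after an orthogonal transformation of the second family. Assign the zero vector to the remaining basis elements, and let $W^*$ be the resulting Gram form.
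\end{proof}

The second lemma rewrites one perspective constraint as a disjunction on its indicator, in the manner of disjunctive programming \cite{ceria}. For subspaces $A,C\subseteq\R^n$ with $e_i\in A+C$, let $\Split_i(A,C)$ be the following system in $x_i$, $W$ and new symmetric matrices $W^0,W^1$:
\begin{subequations}
\begin{gather}
W=W^0+W^1,\qquad W^1_{00}=x_i,\qquad W^0e_i=0,\label{eq:split}\\
W^0[A+C]\succeq0,\qquad W^1[A]\succeq0,\qquad W^1[C]\succeq0.\label{eq:splitblocks}
\end{gather}
\end{subequations}
Since $W^0e_i=0$, the direction $e_i$ can be dropped from the first block in \eqref{eq:splitblocks}. The three blocks then have orders $\dim(A+C)$, $\dim A+1$ and $\dim C+1$.

\begin{lemma}\label{lem:split}
Let $0\le x_i\le1$, and let $W$ be symmetric with first row $(1,y')$.
\begin{enumerate}
\item[(a)] If $W\succeq0$ and $y_i^2\le W_{ii}x_i$, then \eqref{eq:split} has a solution with $W^0,W^1\succeq0$. In particular, $\Split_i(A,C)$ is feasible.
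\item[(b)] If $\Split_i(A,C)$ is feasible, then some $H\succeq0$ agrees with $W$ on $A$ and on $C$ and satisfies $y_i^2\le H_{ii}x_i$. Moreover, $H_{0l}=y_l$ whenever $e_l\in A+C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u=We_i/\sqrt{W_{ii}}$, with $u=0$ if $W_{ii}=0$. The matrix $R=W-uu'$ is PSD, $Re_i=0$, and $R_{00}=1-u_0^2\ge1-x_i$. Choose $\mu\in[0,1]$ with $\mu R_{00}=1-x_i$. Then $W^0=\mu R$ and $W^1=uu'+(1-\mu)R$ are as required.

(b) By Lemma~\ref{lem:glue}, some $Z\succeq0$ agrees with $W^1$ on $A$ and on $C$. Let $\Pi$ be the orthogonal projector onto $\R e_0+A+C$. Then $H=Z+\Pi W^0\Pi$ is PSD and agrees with $W$ on $A$ and on $C$. By linearity, $e_0'Hv=e_0'Wv$ for all $v\in A+C$. Since $\Pi W^0\Pi e_i=0$, we have $Z_{0i}=H_{0i}=y_i$ and $Z_{ii}=H_{ii}$. Together with $Z_{00}=x_i$ and $Z\succeq0$, this gives $y_i^2\le H_{ii}x_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
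If $Q_{ll}=0$, then row $l$ of $Q$ vanishes, and $(x_l,y_l)$ is constrained only by its bounds and its own perspective constraint. Such indices can be removed. If at most one index remains, order two is enough. We may therefore assume that $Q$ has a positive diagonal.

\smallskip\noindent\emph{Step 1: a chain of subspaces.}
Let $q_l^j$ be column $l$ of $Q$ with its entries $j+1,\dots,n$ set to zero. Define
\[
E=\spn\{e_1,\dots,e_h\},\qquad S_j=\spn\{q_l^j:l>j\},\qquad B_j=S_{j-1}+\R e_j .
\]
The $S_j$ are the state spaces familiar from quasiseparable representations of matrices \cite{dewilde}. We have $\dim S_j\le n-j$, and $S_j\subseteq B_j$ because $q_l^j=q_l^{j-1}+Q_{jl}e_j$.

Consider the chain $E,B_{h+1},\dots,B_n$. The predecessors of $B_j$ sum to $\spn\{e_1,\dots,e_{j-1}\}$. This space meets $B_j$ in $S_{j-1}$, which lies in the immediate predecessor of $B_j$. So Lemma~\ref{lem:glue} applies to the chain. If $Q_E$ denotes the leading principal submatrix of order $h$, then
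\begin{equation}\label{eq:Qsum}
Q=Q_E+\sum_{j>h}F_j,\qquad F_j=Q_{jj}e_je_j'+e_j(q_j^{j-1})'+q_j^{j-1}e_j'\in\Sym(B_j).
\end{equation}
Every member of the chain has dimension at most $m+1$, so completion alone gives order $m+2$. Only $B_{h+1}$ and, for odd $n$, $E$ can have dimension greater than $m$. We use the indicators to break up these two blocks.

\smallskip\noindent\emph{Step 2: the block $B_{h+1}$.}
Let $p=h+1$ and $C=\spn\{q_l^p:l\ge p\}$. Then $\dim C\le m$ and $S_p\subseteq C\subseteq B_p$. The identities
\[
Q_{pp}e_p=q_p^p-q_p^h,\qquad Q_{pp}F_p=q_p^p(q_p^p)'-q_p^h(q_p^h)'
\]
show that $B_p=S_h+C$ and $F_p\in\Sym(S_h)+\Sym(C)$. All blocks of the following system have order at most $m+1$:
\[
\Tail\qquad
\begin{aligned}
&0\le x\le1,\quad y\ge0,\quad e_0'W=(1,y'),\quad t\ge\ip{Q}{W},\\
&\Split_p(S_h,C),\\
&W[B_l]\succeq0,\quad y_l^2\le W_{ll}x_l\qquad\forall l>p.
\end{aligned}
\]
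Suppose that $(x,y,t,W)$ is feasible for \Tail, and that $G$ satisfies
\begin{equation}\label{eq:head}
\begin{gathered}
G[E]\succeq0,\qquad G[S_h]=W[S_h],\\
\ip{Q_E}{G}=\ip{Q_E}{W},\qquad G_{0l}=y_l\quad\forall l\in[h].
\end{gathered}
\end{equation}
Take $H$ from Lemma~\ref{lem:split}(b) for $\Split_p(S_h,C)$. It agrees with $G$ on $S_h$ and with $W$ on $S_p$, and $\ip{F_p}{H}=\ip{F_p}{W}$. Apply Lemma~\ref{lem:glue} with $G$ on $E$, $H$ on $B_p$, and $W$ on $B_l$ for $l>p$. In view of \eqref{eq:Qsum}, we obtain $W^*\succeq0$ with
\begin{equation}\label{eq:glued}
\begin{gathered}
e_0'W^*=(1,y'),\qquad t\ge\ip{Q}{W^*},\\
W^*[E]=G[E],\qquad y_l^2\le W^*_{ll}x_l\quad\forall l>h.
\end{gathered}
\end{equation}

If $n$ is even, then $\dim E=m$. Our formulation is \Tail{} together with $W[E]\succeq0$ and $y_l^2\le W_{ll}x_l$ for $l\in[h]$. By Lemma~\ref{lem:split}(a), every point of $\K(Q)$ is feasible with $W=\left(\begin{smallmatrix}1&y'\\y&Y\end{smallmatrix}\right)$. Conversely, \eqref{eq:glued} with $G=W$ shows that every feasible point lies in $\K(Q)$.

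\smallskip\noindent\emph{Step 3: a decomposition of $E$ for odd $n$.}
Now $\dim E=m+1>\dim S_h$. We claim that there are a nonzero $z\in E$ orthogonal to $S_h$ and distinct $i,j\in[h]$ such that $g=Q_Ez$ satisfies
\begin{equation}\label{eq:sign}
(z_ig_i)(z_jg_j)\ge0 .
\end{equation}
If $n\ge5$, then $h\ge3$, and such a pair exists for any $z$ by the pigeonhole principle. If $n=3$, let $\gamma_{kl}=Q_{kl}/\sqrt{Q_{kk}Q_{ll}}\in[-1,1]$, and number the variables at the outset so that $|\gamma_{12}|\le\min\{|\gamma_{13}|,|\gamma_{23}|\}$. If $Q_{13}=Q_{23}=0$, then $Q$ is diagonal and $z=e_1$ works. Otherwise take $z=Q_{23}e_1-Q_{13}e_2$. Up to the factor $Q_{11}Q_{22}Q_{33}$, the numbers $z_1g_1$ and $z_2g_2$ are
\[
\gamma_{23}^2-\gamma_{12}\gamma_{13}\gamma_{23}\ge0\qquad\text{and}\qquad\gamma_{13}^2-\gamma_{12}\gamma_{13}\gamma_{23}\ge0 .
\]
This proves the claim.

By \eqref{eq:sign}, there are $\kappa_i,\kappa_j\ge0$, not both zero, with $\kappa_iz_ig_j=\kappa_jz_jg_i$. If $g=0$, take $\kappa_i=\kappa_j=1$. Let $\Delta=\kappa_ie_ie_i'+\kappa_je_je_j'$ and
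\[
A=E\cap z^\perp,\qquad \tilde A=\spn\bigl(\{g,\Delta z\}\cup\{e_l:l\in[h]\setminus\{i,j\}\}\bigr).
\]
Then $S_h\subseteq A$ and $\dim A=m$. Also $\dim\tilde A\le m$, because $(g_i,g_j)$ and $(\kappa_iz_i,\kappa_jz_j)$ are linearly dependent. If $g\ne0$, then $g'z>0$ since $Q_E\succeq0$. If $g=0$, then $z\in\tilde A$. In both cases some $w\in\tilde A$ has $w'z=1$, so $A+\tilde A=E$.

Let $F\in\Sym(E)$ with $Fz\in\tilde A$. The matrix
\[
\tilde F=w(Fz)'+(Fz)w'-(z'Fz)ww'\in\Sym(\tilde A)
\]
satisfies $\tilde Fz=Fz$, and hence $F-\tilde F\in\Sym(A)$. In particular,
\begin{equation}\label{eq:visible}
Q_E,\ \Delta,\ e_le_l'\in\Sym(A)+\Sym(\tilde A)\qquad\forall l\in[h]\setminus\{i,j\}.
\end{equation}

\smallskip\noindent\emph{Step 4: the formulation for odd $n$.}
Introduce $s_i,s_j\ge0$ with $y_i^2\le s_ix_i$ and $y_j^2\le s_jx_j$. For each $k\in\{i,j\}$, impose on a separate copy of $W$ the system \Tail{} together with
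\[
\begin{gathered}
\Split_k(A,\tilde A),\qquad \ip{\Delta}{W}\ge\kappa_is_i+\kappa_js_j,\\
y_l^2\le W_{ll}x_l\qquad\forall l\in[h]\setminus\{i,j\}.
\end{gathered}
\]
There are $O(n)$ blocks, all of order at most $m+1$. Every point of $\K(Q)$ is feasible by Lemma~\ref{lem:split}(a): take both copies equal to $\left(\begin{smallmatrix}1&y'\\y&Y\end{smallmatrix}\right)$, $s_i=Y_{ii}$ and $s_j=Y_{jj}$.

Conversely, fix a feasible point. For $l\in\{i,j\}$ let $\sigma_l(W)=W_{ll}-y_l^2/x_l$. This is finite, as $y_l^2/x_l\le s_l$. In copy $k$, Lemma~\ref{lem:split}(b) gives $G\succeq0$ that agrees with $W$ on $A$ and on $\tilde A$ and has $\sigma_k(G)\ge0$. By \eqref{eq:visible}, $G$ satisfies \eqref{eq:head}, and it inherits from $W$ the constraints on $\ip{\Delta}{W}$ and on $W_{ll}$ for $l\in[h]\setminus\{i,j\}$. So \eqref{eq:glued} yields $W^*_k\succeq0$ with first row $(1,y')$ and $t\ge\ip{Q}{W_k^*}$. It satisfies the perspective constraints for all $l\notin\{i,j\}$, as well as
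\[
\sigma_k(W_k^*)\ge0,\qquad \kappa_i\sigma_i(W_k^*)+\kappa_j\sigma_j(W_k^*)\ge0 .
\]
If $\sigma_i(W_j^*)\ge0$, then $W_j^*$ shows that $(x,y,t)\in\K(Q)$. Otherwise $\kappa_j>0$, and some convex combination of $W_i^*$ and $W_j^*$ has $\sigma_i=0$. For this combination $\kappa_j\sigma_j\ge0$, so it satisfies all perspective constraints. Again $(x,y,t)\in\K(Q)$.
\end{proof}

\section{Optimality of the order}\label{sec:lower}

We now show that Theorem~\ref{thm:upper} cannot be improved by any other choice of auxiliary variables. Let $\mathcal V\subseteq\R^n$ be the space of vectors $v_f=(f(1),\dots,f(n))'$, where $f$ is a polynomial of degree at most $m$. In this section $\Pi$ is the orthogonal projector onto $\mathcal V^\perp$.

\begin{theorem}\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(a)] For every $N$ there is a nonempty open set of matrices $Q\succ0$ for which $\K(Q)$ has no $(N,\lfloor n/2\rfloor)$-formulation.
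\item[(b)] If $n$ is odd, then $\sxdeg\K(I+\Pi)=\lfloor n/2\rfloor+1$.
\end{enumerate}
\end{theorem}

The matrix in (b) is rational and has condition number two. For $n=5$ it shows that \Shor{} need not be second-order cone representable.

An \emph{$(N,k)$-factorization} of a finite matrix $M$ is a representation $M_{\alpha\beta}=\sum_{l=1}^N\ip{P_\alpha^l}{R_\beta^l}$ with PSD matrices of order $k$. Positive multiples of $M$ then have one too. We need three known facts, and include their short proofs for completeness.

\begin{proposition}\label{prop:tools}\leavevmode
\begin{enumerate}
\item[(i)] \textup{(\cite{gpt})} Let a set have an $(N,k)$-formulation. Let $\xi_\alpha$ be points of the set and $\ell_\beta$ affine functions that are nonnegative on it. Then the matrix $(\ell_\beta(\xi_\alpha))$ has an $(N+1,k)$-factorization.
\item[(ii)] \textup{(cf.\ \cite{fgprt})} The matrices of a given size that have an $(N,k)$-factorization form a closed set.
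\item[(iii)] \textup{(\cite{averkov})} For all $N,k\ge1$ there is an $L$ with the following property. Let $M$ be indexed by the $k$-subsets $J$ of $[L]$ and by $s\in[L]$. If $M_{Js}=0$ exactly when $s\in J$, then $M$ has no $(N,k)$-factorization.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Restrict the formulation to the affine hull of its solution set, and compress each block to its range at a relative interior point. The system becomes strictly feasible. By conic duality, each $\ell_\beta$ equals, on this affine hull, a nonnegative constant plus a sum of inner products of the blocks with PSD matrices. Evaluate this identity at lifts of the $\xi_\alpha$.

(ii) After a congruence in each block, we may assume that $\sum_\beta R_\beta^l$ is an orthogonal projector. We may also compress each $P_\alpha^l$ to the range of this projector. Then $R_\beta^l\preceq I$ and $\sum_l\Tr P_\alpha^l=\sum_\beta M_{\alpha\beta}$. The factors of a convergent sequence of matrices are thus bounded, and they converge along a subsequence.

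(iii) Given a factorization, let $U_J^l\subseteq\R^k$ be the sum of the ranges of $R_s^l$ over $s\in J$. Color each $k$-subset $J$ by $(\dim U_J^l)_{l\in[N]}$. If $L$ is large, Ramsey's theorem gives a $(k+1)$-set $T$ whose $k$-subsets have the same color. As $\dim U_T^l\le k$, we have $U_T^l=U_J^l$ for some $k$-subset $J$ of $T$, and hence for all of them. Fix such a $J$. Since $M_{Js}=0$ for $s\in J$, each $P_J^l$ vanishes on $U_J^l=U_T^l$. So $M_{Js}=0$ also for $s\in T\setminus J$, a contradiction.
\end{proof}

The next lemma extracts suitable matrices from the part of $\K(Q)$ near the origin. Let
\[
\D(Q)=\{d\in\R^n_+:Q-\diag(d)\succeq0\}.
\]

\begin{lemma}\label{lem:slack}
Suppose that $\K(Q)$ has an $(N,k)$-formulation. For any finitely many $v_\alpha\in\R^n$ and $d^\beta\in\D(Q)$, the matrix with entries $v_\alpha'(Q-\diag(d^\beta))v_\alpha$ has an $(N+1,k)$-factorization.
\end{lemma}

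\begin{proof}
For $d\in\D(Q)$, the function $\ell_d=t-\sum_id_i(2y_i-x_i)$ is nonnegative on $\K(Q)$, because $\ip{Q}{Y}\ge\sum_id_iY_{ii}$ and $Y_{ii}+x_i\ge2y_i$. For $v\in\R^n$ and small $\varepsilon>0$, the choice
\[
x_i=y_i=\varepsilon v_i^2,\qquad Y=yy'+\varepsilon vv',\qquad t=\ip{Q}{Y}
\]
gives a point of $\K(Q)$. At this point $\ell_d=\varepsilon\,v'(Q-\diag(d))v+O(\varepsilon^2)$. Apply Proposition~\ref{prop:tools}(i), divide by $\varepsilon$, and let $\varepsilon\to0$ using Proposition~\ref{prop:tools}(ii).
\end{proof}

We also use Finsler's lemma: if $P\succeq0$ and $F$ is positive definite on $\ker P$, then $P+\tau F\succ0$ for all small $\tau>0$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\omega(\theta)=\prod_{i\in[n]}(\theta-i)$ and $\omega_i=\prod_{j\in[n]\setminus\{i\}}(i-j)$. For even $n$, choose $c\in\R^n$ so that $c'v_f$ is the coefficient of $\theta^m$ in $f$. For odd $n$, let $c=0$. In both cases $f^2$ has degree at most $n$, and its coefficient of $\theta^n$ is $(c'v_f)^2$. Partial fractions give
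\[
\frac{f(\theta)^2}{\omega(\theta)}=(c'v_f)^2+\sum_{i\in[n]}\frac{f(i)^2}{\omega_i(\theta-i)} .
\]
For an integer $s\ge1$, let $\theta_s=n+s$. Let $\Lambda_s$ be the diagonal matrix with entries $1/(\omega_i(\theta_s-i))\in[-1,1]$. Then
\begin{equation}\label{eq:interp}
v_f'(cc'+\Lambda_s)v_f=f(\theta_s)^2/\omega(\theta_s)\ge0\qquad\forall v_f\in\mathcal V .
\end{equation}

Fix $N$, and take $L$ from Proposition~\ref{prop:tools}(iii) for the pair $(N+1,m)$. For an $m$-subset $J$ of $[L]$, let $f_J(\theta)=\prod_{j\in J}(\theta-\theta_j)$ and $v_J=v_{f_J}$. Define
\[
M^\eta_{Js}=v_J'(cc'+\Lambda_s+\eta I)v_J,\qquad s\in[L].
\]
By \eqref{eq:interp}, $M^0_{Js}=0$ exactly when $s\in J$. By parts (ii) and (iii) of Proposition~\ref{prop:tools}, we can fix $\eta\in(0,1]$ such that $M^\eta$ has no $(N+1,m)$-factorization. By \eqref{eq:interp} and Finsler's lemma, we can then fix $\lambda\ge2$ such that
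\[
P_s=\lambda\Pi+cc'+\Lambda_s+\eta I\succ0\qquad\forall s\in[L].
\]
Since $\Pi v_J=0$, we have $v_J'P_sv_J=M^\eta_{Js}$.

(a) Let $Q_0=2I+cc'+\lambda\Pi$ and $\diag(d^s)=(2-\eta)I-\Lambda_s$. Then $d^s\ge0$ and $Q_0-\diag(d^s)=P_s$. For all $Q$ close enough to $Q_0$, we have $d^s\in\D(Q)$ for all $s\in[L]$, and the matrix $(v_J'(Q-\diag(d^s))v_J)$ is so close to $M^\eta$ that it has no $(N+1,m)$-factorization. Lemma~\ref{lem:slack} gives the claim.

(b) Here $c=0$. Let $Q=I+\Pi$ and $\diag(d^s)=I-(\Lambda_s+\eta I)/\lambda$. Then $d^s\ge0$ and $Q-\diag(d^s)=P_s/\lambda$. By Lemma~\ref{lem:slack}, $\K(Q)$ has no $(N,m)$-formulation. As $Q$ does not depend on $N$, we get $\sxdeg\K(Q)\ge m+1$. Theorem~\ref{thm:upper} gives equality.
\end{proof}

Theorems~\ref{thm:upper} and \ref{thm:lower} answer our question.

\begin{corollary}
For $n\ge2$, the least $k$ such that, for some $N$, every $\K(Q)$ has an $(N,k)$-formulation is $\lfloor n/2\rfloor+1$. In particular, \Shor{} has a second-order cone formulation whose size depends only on $n$ if and only if $n\le3$.
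\end{corollary}

\section{Worst-case vs.\ generic matrices}\label{sec:generic}

In this section $Q\succ0$, and the number of blocks may depend on $Q$. The relevant parameter is
\[
r(Q)=\max_{d\in\D(Q)}\dim\ker(Q-\diag(d))\ \ge1 .
\]
The number $n-r(Q)$ is the minimum rank of factor analysis, that is, the least number of factors in a factor model with covariance matrix $Q$. Each $d\in\D(Q)$ defines a perspective relaxation with objective term
\[
\varphi_d(x,y)=y'(Q-\diag(d))y+\sum_{i\in[n]}d_i\frac{y_i^2}{x_i}.
\]

\begin{proposition}[pointwise form of Theorem 3 in \cite{dcl}]\label{prop:dual}
Let $Q\succ0$, $0\le x\le1$ and $y\ge0$. Then $(x,y,t)\in\K(Q)$ if and only if $t\ge\varphi_d(x,y)$ for all $d\in\D(Q)$.
\end{proposition}

Indeed, both conditions fail if some $y_i^2/x_i$ is infinite. Otherwise, minimize $\ip{Q}{\Sigma}$ over $\Sigma=Y-yy'\succeq0$ subject to $\Sigma_{ii}\ge y_i^2/x_i-y_i^2$. This problem is strictly feasible and attains its minimum, and its dual maximizes $\varphi_d(x,y)-y'Qy$ over $\D(Q)$.

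\begin{theorem}\label{thm:generic}
Let $r_n=\lfloor(\sqrt{8n+1}-1)/2\rfloor$, so that $r_n<\sqrt{2n}$.
\begin{enumerate}
\item[(a)] For every $Q\succ0$, $\sxdeg\K(Q)\le r(Q)+1$.
\item[(b)] For Lebesgue almost every $Q\succ0$, $\sxdeg\K(Q)\ge r(Q)$ and $r(Q)\le r_n$.
\item[(c)] The inequality $r(Q)\ge r_n$ holds on a nonempty open set.
\end{enumerate}
\end{theorem}

The statements about $r(Q)$ alone are classical. They express the Ledermann bound, whose validity almost everywhere is due to Shapiro \cite{shapiro}. The new statements are those about $\K(Q)$. Like the argument for smooth boundaries in \cite{scheiderer}, the proof of (a) is local. The following lemma handles points of any corank.

\begin{lemma}\label{lem:local}
Let $\bar P\succeq0$ have corank at most $r-1$. There are finitely many subspaces of dimension at most $r$ such that every PSD matrix $P$ close to $\bar P$ is a sum of matrices $uu'$, with each $u$ in one of these subspaces.
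\end{lemma}

\begin{proof}
If $\bar P=0$, take the whole space. Otherwise choose an index set $T$ with $\bar P_{TT}\succ0$ that omits at most $r-1$ indices. The matrix $\bar P_{TT}$ is interior to a polytope of positive definite matrices. The eigenvectors of the vertices give $u_1,\dots,u_L\in\R^T$ such that $P_{TT}=\sum_l\lambda_lu_lu_l'$ with $\lambda\ge0$ whenever $P$ is close to $\bar P$. Take the subspaces $A_l=\R u_l+\spn\{e_j:j\notin T\}$.

With $\Gamma=P_{\cdot T}P_{TT}^{-1}$, we have
\[
P=\sum_l\lambda_l(\Gamma u_l)(\Gamma u_l)'+S,
\]
where the Schur complement $S\succeq0$ is supported outside $T$. The vector $\Gamma u_l$ equals $u_l$ on $T$, so it lies in $A_l$. The range of $S$ lies in every $A_l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
(a) Let $r=r(Q)$ and $P(d)=Q-\diag(d)$, and fix $\bar d\in\D(Q)$. If $P(\bar d)$ has a kernel vector $v\neq0$, then $\sum_l\bar d_lv_l^2=v'Qv>0$, and we choose $i$ with $\bar d_iv_i\ne0$. Otherwise $i$ is arbitrary. Let $P^1(d)=P(d)+d_ie_ie_i'$, and let $P^0(d)$ be $P(d)$ with row and column $i$ deleted. Both $P^1(\bar d)$ and $P^0(\bar d)$ have kernel $\ker P(\bar d)\cap e_i^\perp$, of dimension at most $r-1$. Let $\mathcal A^1$ and $\mathcal A^0$ be the families of subspaces that Lemma~\ref{lem:local} gives for them.

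Let $\K_{\bar d}$ be the projection onto $(x,y,t)$ of the system consisting of \eqref{eq:split} and
\begin{gather*}
0\le x\le1,\quad y\ge0,\quad e_0'W=(1,y'),\quad t\ge\ip{Q}{W},\\
y_l^2\le W_{ll}x_l\quad\forall l\in[n],\\
W^1[A]\succeq0\quad\forall A\in\mathcal A^1,\qquad W^0[A]\succeq0\quad\forall A\in\mathcal A^0 .
\end{gather*}
Its blocks have order at most $r+1$, and $\K(Q)\subseteq\K_{\bar d}$ by Lemma~\ref{lem:split}(a).

Take a solution of this system and $d\in\D(Q)$ close to $\bar d$, and drop the argument $d$. Write the first columns of $W^1$ and $W^0$ as $(x_i,y^1)$ and $(1-x_i,y^0)$. Then $y=y^0+y^1$ and $y^0_i=0$. For $u\in A\in\mathcal A^1$, the block $W^1[A]\succeq0$ implies $u'W^1u\ge(u'y^1)^2/x_i$, and similarly for $W^0$. Summing over the decompositions from Lemma~\ref{lem:local} gives
\begin{align*}
\ip{P^1}{W^1}&\ge\frac{(y^1)'Py^1}{x_i}+d_i\frac{y_i^2}{x_i},\\
\ip{P^1}{W^0}&=\ip{P^0}{W^0}\ge\frac{(y^0)'Py^0}{1-x_i}.
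\end{align*}
Since $Q=P^1+\sum_{l\ne i}d_le_le_l'$, it follows that
\[
t\ge\frac{(y^1)'Py^1}{x_i}+\frac{(y^0)'Py^0}{1-x_i}+\sum_{l\in[n]}d_l\frac{y_l^2}{x_l}\ge\varphi_d(x,y).
\]
The last step is the Cauchy--Schwarz inequality for $P\succeq0$.

Thus $t\ge\varphi_d(x,y)$ holds on $\K_{\bar d}$ for all $d$ in a neighborhood of $\bar d$ in $\D(Q)$. Finitely many of these neighborhoods cover the compact set $\D(Q)$. By Proposition~\ref{prop:dual}, the intersection of the corresponding sets $\K_{\bar d}$ is $\K(Q)$.

(b) The PSD matrices of corank $r$ form a smooth manifold $\mathcal M_r$. Its tangent space at $P$ is $\{F=F':U'FU=0\}$, where the columns of $U$ are a basis of $\ker P$. For $T\subseteq[n]$, consider the map
\[
\Phi_{r,T}(P,d)=P+\diag(d),\qquad (P,d)\in\mathcal M_r\times\R^T .
\]
Its differential at $(P,d)$ is onto the symmetric matrices if and only if
\begin{equation}\label{eq:onto}
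\{U'\diag(\delta)U:\delta\in\R^T\}=\Sym(\R^r).
\end{equation}
By Sard's theorem, almost every $Q$ is a regular value of all these finitely many maps. For such a $Q$, let $\bar d$ attain $r=r(Q)$, and let $T$ be its support. Then \eqref{eq:onto} holds for $P=Q-\diag(\bar d)$. Hence $r(r+1)/2\le n$, that is, $r\le r_n$.

The bound $\sxdeg\K(Q)\ge r$ is trivial for $r=1$, so let $r\ge2$. Fix $N$, and take $L$ from Proposition~\ref{prop:tools}(iii) for $(N+1,r-1)$. For $s\in[L]$ let $w_s=(1,s,\dots,s^{r-1})'$. For an $(r-1)$-subset $J$ of $[L]$, let $\xi_J\in\R^r$ be the coefficient vector of $\prod_{j\in J}(\theta-j)$. Then $w_s'\xi_J=0$ exactly when $s\in J$. So for some $\eta>0$ the matrix
\[
M_{Js}=\xi_J'(w_sw_s'+\eta I)\xi_J
\]
has no $(N+1,r-1)$-factorization. By \eqref{eq:onto}, choose $\delta^s\in\R^T$ with $U'\diag(\delta^s)U=w_sw_s'+\eta I$. For small $\tau>0$, the vectors $d^s=\bar d-\tau\delta^s$ are nonnegative, and they lie in $\D(Q)$ by Finsler's lemma. With $v_J=U\xi_J$ we have $v_J'(Q-\diag(d^s))v_J=\tau M_{Js}$. By Lemma~\ref{lem:slack}, $\K(Q)$ has no $(N,r-1)$-formulation.

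(c) Let $r=r_n$. Since $r(r+1)/2\le n$, there is a matrix $U\in\R^{n\times r}$ whose rows include all $e_k'$ and all $(e_k+e_l)'$ with $k<l$. Then \eqref{eq:onto} holds with $T=[n]$. Let $P$ be the orthogonal projector whose kernel is the range of $U$. The map $\Phi_{r,[n]}$ is a submersion at $(P,\mathbf 1)$. Hence every $Q$ close to $P+I$ is the sum of a matrix in $\mathcal M_r$ and a positive diagonal matrix.
\end{proof}

Part (a) also applies to structured matrices.

\begin{corollary}
If $Q\succ0$ is an M-matrix, or if its sparsity graph is a forest, then $\K(Q)$ is second-order cone representable.
\end{corollary}

\begin{proof}
The set $\D(Q)$ is a product over the connected components of the sparsity graph. By Proposition~\ref{prop:dual} it suffices to treat each component separately. For a connected graph and nonpositive off-diagonal entries, the smallest eigenvalue of $Q-\diag(d)$ is simple by the Perron--Frobenius theorem, so $r(Q)=1$. A tree reduces to this case by conjugation with a diagonal sign matrix, which does not change $r(Q)$.
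\end{proof}

\section{Conclusion}

The reduction from order $2n+1$ in Shor's SDP to order $n+1$ in the optimal perspective formulation can be continued to $\lfloor n/2\rfloor+1$ with linearly many blocks. This is the exact limit for formulations whose size depends only on $n$. Almost every $Q$ admits order $\sqrt{2n}+1$. However, by Theorem~\ref{thm:lower}(a), the number of blocks needed at any order up to $\lfloor n/2\rfloor$ is unbounded on every dense set of matrices.

These results concern the order of the blocks, and we have not tested whether the new formulation is faster to solve. Two gaps of one unit remain when the number of blocks is unrestricted. We do not know which of $r(Q)$ and $r(Q)+1$ is the generic value. For even $n\ge4$, we do not know whether a single matrix $Q$ requires order $n/2+1$.

\end{document}
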